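# Federated Calibration of Binary Classifiers with Minimal Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a classifier on private distributed data can leave it worse than it was. We determine how many clients are needed to guarantee expected calibration error at most $\alpha$ while raising the Brier score by at most $\beta$, with no smoothness assumptions. Our bounds are tight up to constants under (*i*) secure aggregation and (*ii*) distributed differential privacy with fixed $\epsilon$, and up to a factor $\log\log(1/\alpha)$ under (*iii*) local differential privacy. Up to these factors, the cost is the same for every $\beta$ between $\alpha^2$ and $\alpha^4$. Hence the harm done by histogram binning can be reduced to its square essentially for free, and no further.

## 1 Introduction

A deployed classifier assigns scores to examples whose labels stay on clients' devices. To turn these scores into probabilities, a server can aggregate a histogram and replace each score by the fraction of positives in its bucket. Cormode and Markov (2022) analyze this method for $M$ clients. When the calibration curve is Lipschitz between spikes, they obtain expected calibration error (ECE) $O(M^{-1/3})$ under secure aggregation and distributed privacy, and $O((\epsilon^2M)^{-1/4})$ under local privacy. They also report a failure: on one data set, locally private calibration gave larger error than the raw scores. The server cannot inspect the labels, so it needs a guarantee against such outcomes. *How much harm must we risk in order to be sure of calibration?*

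**The harm of calibration** is the increase it causes in the Brier score (mean squared error). Some such measure is necessary, since ECE alone is minimized by predicting the base rate for everyone. If the scores are uniform and already calibrated, any rule with $b$ output values does harm $\Omega(1/b^2)$. With the bucket counts that give the rates above, this is $M^{-2/3}$ and $(\epsilon^2M)^{-1/2}$, the square of the ECE bound.

**Fine-grained miscalibration** is the obstacle to doing better. The calibration curve may oscillate at a scale too fine to learn. Ignoring the oscillation leaves the ECE large, while erasing it by rounding costs accuracy. We show that the oscillation can pay for its own removal. Even when noise dominates every bucket, the signs of the noisy residuals correlate slightly with the labels. At the population sizes above, this correlation recovers the cost of rounding, *at every scale*.

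**Our contributions** are a protocol built on this observation and lower bounds that match it (Table 1). For arbitrary distributions, we obtain ECE $O(M^{-1/3})$ with harm $M^{-4/3}$. This is less than the harm of order $1/M$ done by fitting a single additive offset. Under local privacy we keep the ECE $(\epsilon^2M)^{-1/4}$, up to a doubly logarithmic factor, with harm $1/(\epsilon^2M)$.

Without privacy, binning has distribution-free calibration guarantees (Kumar et al., 2019; Gupta and Ramdas, 2021), and Sun et al. (2023) bound its excess Brier risk by $\tilde O(M^{-2/3})$ under regularity conditions. The two-part objective comes from online recalibration (Kuleshov and Ermon, 2017; Okoroafor et al., 2024). There, Hu et al. (2026) reach $\beta=\alpha^2$ in an optimal $O(\alpha^{-3})$ rounds. Thus the non-private entry in the first row of Table 1 is the familiar binning tradeoff. To our knowledge, the rates for $\beta\ll\alpha^2$ and the tight private tradeoffs are new.

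We borrow several tools. Randomized rounding of forecasts appears in Kakade and Foster (2008), and turning miscalibration into Brier gain is the theme of Foster and Hart (2023). Our two-batch probe resembles the test of Berrett and Butucea (2020). For very small $\beta$, our rates coincide with those of distribution testing (Chan et al., 2014; Amin et al., 2020), whose link to calibration is studied by Lee et al. (2023).

**The remaining sections** give definitions and a summary (Section 2), the protocol (Section 3), the lower bounds (Section 4) and open issues (Section 5). Proofs are in Appendix B.

## 2 Background, Notation and Assumptions

### 2.1 Calibration error and harm

Each of $M$ clients holds an independent draw $(S,Y)$ from an arbitrary distribution $\mathcal D$ of scores $S\in[0,1]$ and labels $Y\in\{0,1\}$. A *rule* is a possibly randomized map $f:[0,1]\to[0,1]$. For a fresh example and $F=f(S)$, let

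$$\mathrm{ECE}(f)=\mathsf E\big|\mathsf E[Y\mid F]-F\big|=\sup_{|\psi|\le1}\mathsf E[\psi(F)(Y-F)],$$
$$\mathrm{Harm}(f)=\mathsf E(Y-F)^2-\mathsf E(Y-S)^2 .$$

This ECE bounds the binned ECE for every choice of evaluation bins. A *mixture* of rules picks one of them at random for each prediction. Under mixing, harm is linear and ECE is convex.

**Definition 1.** A protocol is an *$(\alpha,\beta)$-calibrator* if, for every $\mathcal D$, with probability at least $0.9$ it outputs a rule with $\mathrm{ECE}\le\alpha$ and $\mathrm{Harm}\le\beta$.

Bounded harm also protects a classifier that was well calibrated to begin with.

**Fact 1.** *Let $c(S)=\mathsf E[Y\mid S]$. If $\mathrm{Harm}(f)\le\beta$, then $\mathrm{ECE}(f)^2\le\mathsf E(c(S)-S)^2+\beta$.*

### 2.2 Privacy models

We use the three models of Cormode and Markov, with $0<\epsilon\le1$. Neighboring inputs differ by replacing one example.

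**Federated** protocols reveal exact sums of client vectors. Our lower bound holds even if the server sees the raw data.

**DistDP** protocols reveal sums with discrete Laplace noise, which the clients generate jointly. Our lower bound holds for every $\epsilon$-differentially private algorithm.

**LocalDP** protocols make the whole transcript of messages $\epsilon$-differentially private. Our clients speak once, but our lower bound lets them speak any number of times.

### 2.3 Building residual histograms

The *rounding rule* at resolution $b$ is $R_b(s)=\lfloor bs+U\rfloor/b$, with $U$ uniform on $[0,1)$. For $v\in\{0,1/b,\dots,1\}$, define the mass and the *residual*

$$p_v=\Pr[R_b(S)=v],\qquad r_v=\mathsf E\big[(Y-v)\,\mathbb I[R_b(S)=v]\big].$$

Then $\mathrm{ECE}(R_b)=\|r\|_1$. For a vector $d$, the rule $R_b+d$ rounds to $v$ and outputs $v+d_v$, clipped to $[0,1]$.

**Fact 2.** *For every $d$,*

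$$\mathrm{ECE}(R_b+d)\le\sum_v|r_v-p_vd_v|,\qquad \mathrm{Harm}(R_b+d)\le\frac1{4b^2}+\sum_v(p_vd_v^2-2r_vd_v).$$

Appendix A shows how a batch of $2n$ fresh clients estimates $r$ or $p$. Apart from an abort of probability at most $1/n$, the estimates are unbiased and independent across cells, with standard deviation at most

$$\sigma_v=\sqrt{p_v/n}+\zeta(n).$$

Here $\zeta(n)$ is $1/n$ for Federated, $3/(\epsilon n)$ for DistDP, and $4/(\epsilon\sqrt n)$ for LocalDP. Writing $\nu(b,n)=\sqrt{b/n}+b\,\zeta(n)$, we have

$$\sum_v\sigma_v\le2\nu(b,n),\qquad \sigma_v\le\nu(1,n).\tag{1}$$

A batch can also estimate the mean of any $[-1,1]$-valued statistic, with standard deviation at most $\nu(1,n)$.

### 2.4 Summary of our results

Throughout, $\alpha$ and $\beta$ are positive and below a small absolute constant. We write

$$B=\beta^{-1/2},\qquad K=\min(B,1/\alpha),\qquad \ell=\log\log(16B/K).$$

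**Table 1.** Optimal number of clients for an $(\alpha,\beta)$-calibrator. The LocalDP column is tight up to $O(\log\log(1/\alpha))$, and the other up to constants.

| Harm allowed | Federated, DistDP (fixed $\epsilon$) | LocalDP |
|---|---|---|
| $\beta\ge\alpha^2$ | $\alpha^{-2}\beta^{-1/2}$ | $\epsilon^{-2}\alpha^{-2}\beta^{-1}$ |
| $\alpha^4\le\beta\le\alpha^2$ | $\alpha^{-3}$ | $\epsilon^{-2}\alpha^{-4}$ |
| $\alpha^8\le\beta\le\alpha^4$ | $\alpha^{-2}\beta^{-1/4}$ | $\epsilon^{-2}\alpha^{-2}\beta^{-1/2}$ |
| $\beta\le\alpha^8$ | $\alpha^{-4/3}\beta^{-1/3}$ | $\epsilon^{-2}\alpha^{-2}\beta^{-1/2}$ |

The table combines Theorems 6, 9 and 10. The cost is that of *learning* a histogram with $K$ buckets plus *testing* one with $B$ buckets. The second row recovers the ECE rates of Cormode and Markov without smoothness, and shows that they are optimal over that whole range of $\beta$.

## 3 Federated Calibration with Bounded Harm

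Set $\kappa=\alpha/1000$. We make no attempt to optimize constants.

### 3.1 Warm-up: capped histogram binning

Ordinary binning shifts bucket $v$ by $\hat r_v/\hat p_v$, which is dangerous when the bucket is nearly empty. We instead cap all shifts at a common level. Given estimates $\hat r$ and $\hat p\ge0$, let

$$L(t)=\sum_v(|\hat r_v|-t\hat p_v)_+ .$$

Choose the least $t\in[0,1]$ with $L(t)\le2\kappa$, or $t=1$ if there is none. Put $d_v=\operatorname{sign}(\hat r_v)\min(t,|\hat r_v|/\hat p_v)$, reading division by zero as $\infty$.

**Lemma 3.** *If $\|\hat r-r\|_1\le\kappa$ and $\|\hat p-p\|_1\le\kappa$, then*

$$\mathrm{ECE}(R_b+d)\le4\kappa,\qquad \mathrm{Harm}(R_b+d)\le\frac1{4b^2}-t\kappa,\qquad \mathrm{ECE}(R_b)\le3\kappa+2t .$$

Taking $b\approx B$ gives the first row of Table 1. For smaller $\beta$, we cannot afford accurate estimates at resolution $B$.

### 3.2 Noisy signs pay for rounding

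The next bound holds however large the noise is.

**Lemma 4.** *Let $g_v=\operatorname{sign}(\hat r_v)$, and define*

$$\gamma=\sum_vg_vr_v,\qquad H=\sum_v\frac{r_v^2}{|r_v|+\sigma_v}.$$

*Then $\mathsf E\gamma\ge H/7$ and $\mathsf{Var}\,\gamma\le8\nu(1,n)H$.*

To see its use, suppose that miscalibration $\alpha$ is spread evenly over $b$ noisy buckets under LocalDP. Then $H\approx\epsilon\sqrt n\,\alpha^2/b$. Shifting by $g/(2b)$ gains about $\gamma/b$ in Brier score, while rounding costs about $1/b^2$. The gain wins once $n\gtrsim\epsilon^{-2}\alpha^{-4}$, whatever $b$ is. The shifted rule may itself be badly calibrated, so we use it only as often as needed to cover the cost.

**A probe** at resolution $b\ge2/\kappa$ with parameter $\delta\in(0,1)$ takes the least $n$ such that

$$\frac{\nu(b,n)}b\le\frac{\kappa^2}4,\qquad \nu(b,n)\,\nu(1,n)\le\frac{\kappa^2\delta^2}4 .\tag{2}$$

One batch produces $g$. A second batch estimates $\gamma$, the mean of $g_v(Y-v)$ for $v=R_b(S)$, by $\hat\gamma$. Set

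$$\tau=\frac2b+\frac{2\nu(1,n)}\delta,\qquad \lambda=\frac{\tau}{\max(\tau,\hat\gamma)} .$$

The probe declares $b$ *certified* if $\hat\gamma\le\tau$, in which case $\lambda=1$. Otherwise it declares $b$ *profitable*.

**Lemma 5.** *With probability at least $1-4\delta$, the probe does not abort, $\lambda\cdot\mathrm{ECE}(R_b)\le455\kappa$, and $\lambda\gamma\ge1/b$ if $b$ is declared profitable.*

### 3.3 The calibration protocol

Let $b_0$ and $b_1$ be the least powers of two that are at least $\min(B,1/\kappa)$ and $B$, respectively.

1. Run capped binning at resolution $b_0$, using the least $n$ with $\nu(b_0,n)\le\kappa/200$. If $b_0=b_1$ or $t\ge\kappa$, output $R_{b_0}+d$ and stop. Otherwise declare $b_0$ certified.
2. Treat $2b_1$ as profitable without probing it. Use binary search over the powers of two from $b_0$ to $2b_1$ to find a profitable $b$ such that $b/2$ is certified. A probe at $b'$ uses $\delta_{b'}=\frac1{200}(1+\log_2(b_1/b'))^{-2}$.
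3. If $b=2b_1$, output $R_{b_1}$. Otherwise take $g$ and $\lambda$ from the probe at $b$. Output the mixture that applies $R_b+g/(2b)$ with probability $\lambda$, and $R_{b/2}$ otherwise.

The search maintains a certified lower end and a profitable upper end, so it needs no monotonicity.

**Theorem 6.** *This protocol is an $(\alpha,\beta)$-calibrator with $O(\ell)$ rounds. The number of clients it uses is as follows.*

- *Federated:* $O\Big(\dfrac{K+\sqrt B}{\alpha^2}+\dfrac{B^{2/3}}{\alpha^{4/3}}\Big)$.
- *DistDP:* $O\Big(\dfrac{K+\sqrt B}{\alpha^2}+\dfrac{B^{2/3}}{\epsilon^{2/3}\alpha^{4/3}}+\dfrac{\ell K+\sqrt B}{\epsilon\alpha}\Big)$.
- *LocalDP:* $O\Big(\dfrac{\ell K^2+B}{\epsilon^2\alpha^2}\Big)$.

For fixed $\epsilon$, the first two bounds agree. In the third, $\ell K^2=O(B)$ once $B\ge\alpha^{-3}$, so $\ell$ never costs more than a factor $O(\log\log(1/\alpha))$. When $b_0<b_1$, the proof shows more: a successful run either does no harm at all, or merely rounds each score by at most $\sqrt\beta$.

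## 4 Lower Bounds for Federated Calibration

### 4.1 Rules that stay near the score

Let $a=300\alpha\le1/8$, and take $m$ scores $s_k=\frac14+\frac k{2m}$ for $k\in[m]$. For $\theta\in\{-1,0,1\}^m$, the distribution $Q_\theta$ draws $k$ uniformly, sets $S=s_k$, and draws $Y\sim\mathrm{Bernoulli}(s_k+a\theta_k)$. Two sign vectors are *neighbors* if they differ in one coordinate.

Let $V_k$ be the open interval of radius $1/(4m)$ around $s_k$, and let $q_k=\Pr[f(s_k)\in V_k]$. Call $f$ *faithful* if the average of the $q_k$ is at least $0.99$. By Markov's inequality, $f$ is faithful whenever

$$\Delta(f):=\Big(\frac1m\sum_k\mathsf E(f(s_k)-s_k)^2\Big)^{1/2}\le\frac1{40m}.\tag{3}$$

A faithful rule cannot cancel errors by merging scores, so it can be calibrated only by learning $\theta$. The next lemma makes this precise in the manner of Assouad's lemma.

**Lemma 7.** *Fix $\rho\in[1/3,1]$ and a distribution $C$, and let $\mathcal D_\theta=\rho Q_\theta+(1-\rho)C$. Suppose that a protocol's output laws for any two neighbors are within total variation distance $0.1$. For uniform $\theta\in\{\pm1\}^m$, the probability that its output is faithful and has $\mathrm{ECE}\le\alpha$ is below $0.6$.*

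For LocalDP we use the product form of interactive transcripts, as do Duchi and Rogers (2019) and Joseph et al. (2019).

**Lemma 8.** *Let $P_\theta$ be the transcript law of a LocalDP protocol under $Q_\theta$. Suppose $\theta$ vanishes on $I\subseteq[m]$, and let $\omega$ have uniform signs on $I$ and zeros elsewhere. Then*

$$\mathsf E_\omega\,\mathrm{KL}(P_\theta\|P_{\theta+\omega})\le4M\epsilon^2a^2|I|/m^2 .$$

### 4.2 The costs of learning and testing

With $m\approx K$, the harm constraint forces the rule to be faithful.

**Theorem 9.** *An $(\alpha,\beta)$-calibrator needs $\Omega(K/\alpha^2)$ clients in every model, $\Omega(K/(\epsilon\alpha))$ under DistDP, and $\Omega(K^2/(\epsilon^2\alpha^2))$ under LocalDP.*

With $m\approx B$, the rule must be faithful when the scores are already calibrated. It must then also be faithful on inputs that the protocol cannot tell from calibrated ones.

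**Theorem 10.** *An $(\alpha,\beta)$-calibrator needs $\Omega(\sqrt B/\alpha^2+B^{2/3}/\alpha^{4/3})$ clients in every model, and $\Omega(B/(\epsilon^2\alpha^2))$ under LocalDP.*

The $B^{2/3}$ term comes from hiding the miscalibration among calibrated spikes. This adapts a construction from closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016).

## 5 Concluding Remarks

A federation large enough to calibrate with harm $\alpha^2$ is essentially large enough to do so with harm $\alpha^4$. Two gaps remain. One is the doubly logarithmic factor under LocalDP. The other is DistDP with vanishing $\epsilon$, where our bounds match up to $\ell$ for $\beta\ge\alpha^3$ but can differ for smaller $\beta$. Our constants are large, and we have not run experiments.

Our rules are randomized. If $S$ has no atoms, their coins can be fixed in advance, independently for each score interval of length $2^{-h}$. The Brier score and each of the finitely many residuals then have variance at most the largest interval mass, which vanishes as $h$ grows. We leave open the rates for deterministic rules when atoms are present, and for other measures of harm such as loss of ROC AUC.

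## A Constructions of residual histograms

The server draws $n'\sim\mathrm{Poisson}(n)$ and aborts if $n'>2n$. By Chebyshev's inequality this has probability at most $1/n$. Each of the first $n'$ clients in the batch computes $v=R_b(S)$ and draws a sign $\xi\in\{\pm1\}$ with mean $Y-v$. It contributes the vector with $\xi$ in cell $v$ and zeros elsewhere. The other clients contribute zero.

Privacy noise has law proportional to $e^{-\epsilon|z|/2}$ on the integers, with variance at most $8/\epsilon^2$. Federated adds none. DistDP adds one independent copy to each cell of the sum. LocalDP has each of the $2n$ clients add one to each cell. A client's vector has $\ell_1$-sensitivity $2$ and each client joins only one batch, so privacy follows. The server divides the sum by $n$.

We analyze the ideal process that adds further noiseless contributions when $n'>2n$, and count aborts as failures. In this process, the numbers of positive and negative signs in cell $v$ are Poisson with means $n(p_v\pm r_v)/2$, and all these counts are independent. So the $\hat r_v$ are independent, with mean $r_v$ and variance at most $p_v/n+\zeta(n)^2\le\sigma_v^2$. Cauchy–Schwarz over the $b+1\le2b$ cells gives (1).

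To estimate $p$, use $\xi=1$. Replacing negative estimates by zero only reduces their error. To estimate the mean of a statistic, use a single cell and a sign whose mean is that statistic.

## B Proofs of our results

**Proof of Fact 1.** Given $S$, the output $F$ is independent of $Y$. Hence $\mathrm{ECE}(f)\le\mathsf E|c(S)-F|$ and $\mathrm{Harm}(f)=\mathsf E(c(S)-F)^2-\mathsf E(c(S)-S)^2$. Apply Cauchy–Schwarz. ∎

**Proof of Fact 2.** Rounding is unbiased given $(S,Y)$ and has variance at most $1/(4b^2)$, which bounds $\mathrm{Harm}(R_b)$. Before clipping, the shift changes the Brier score by $\sum_v(p_vd_v^2-2r_vd_v)$, and cell $v$ has residual $r_v-p_vd_v$. Clipping moves the output toward every point of $[0,1]$, so it increases neither the Brier score nor the absolute residual of a cell. The ECE is at most the sum of these absolute residuals. ∎

**Proof of Lemma 3.** Since $|r_v|\le p_v$, we have $L(1)\le2\kappa$. So $L(t)\le2\kappa$, with equality if $t>0$, by continuity. Also $\sum_v|\hat r_v-\hat p_vd_v|=L(t)$, so Fact 2 bounds the ECE by $L(t)+\kappa+t\kappa\le4\kappa$.

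If $|\hat r_v|\le t\hat p_v$, then $\hat p_vd_v^2-2\hat r_vd_v\le0$. Otherwise this quantity equals $\hat p_vt^2-2t|\hat r_v|\le-2t(|\hat r_v|-t\hat p_v)$. Therefore

$$\sum_v(p_vd_v^2-2r_vd_v)\le-2tL(t)+t^2\kappa+2t\kappa\le-t\kappa .$$

Finally, $2\kappa\ge L(t)\ge\|\hat r\|_1-t\|\hat p\|_1\ge\|r\|_1-\kappa-2t$. ∎

**Proof of Lemma 4.** Fix $v$ and assume by symmetry that $r_v>0$. Put $u=n\sigma_v\ge1$. By Appendix A, $n\hat r_v$ is distributed as $A+W$, where $A\sim\mathrm{Poisson}(nr_v)$ is independent of $W$. Here $W$ is the privacy noise plus the difference of two independent $\mathrm{Poisson}(n(p_v-r_v)/2)$ variables.

The variable $W$ is symmetric, with variance at most $u^2$. Convolutions of log-concave laws on the integers are log-concave (Hoggar, 1974), so $\Pr[W=w]$ is non-increasing in $|w|$. By symmetry,

$$\mathsf E[g_v\mid A]=\Pr[-A<W\le A\mid A],$$

which is the mass of the $2A$ most likely values of $W$. By Chebyshev's inequality, the at most $5u$ integers with $|w|<2u$ carry mass at least $3/4$. Hence

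$$\mathsf E[g_v\mid A]\ge\frac34\min\Big(1,\frac{2A}{5u}\Big)\ge\frac3{10}\cdot\frac A{A+u}.$$

By Cauchy–Schwarz,

$$\mathsf E\frac A{A+u}\ge\frac{(\mathsf EA)^2}{\mathsf E[A(A+u)]}=\frac{nr_v}{nr_v+1+u}\ge\frac{r_v}{2(r_v+\sigma_v)} .$$

Summing over cells gives $\mathsf E\gamma\ge3H/20\ge H/7$.

For the variance, Cantelli's inequality gives

$$\mathsf{Var}\,g_v\le\mathsf E(1-g_v)^2\le4\Pr[\hat r_v\le0]\le\frac{4\sigma_v^2}{\sigma_v^2+r_v^2}\le\frac{8\sigma_v}{r_v+\sigma_v}.$$

Multiply by $r_v^2$ and sum, using independence and (1). ∎

**Proof of Lemma 5.** Write $\sigma=\nu(1,n)$ and $\nu=\nu(b,n)\ge\sigma$. Condition (2) gives $\sigma\le\kappa\delta/2$, and hence $\tau\le2\kappa$. It also gives $\tau\nu\le\kappa^2$. Each batch aborts with probability at most $1/n\le\sigma^2\le\delta$.

By Lemma 4 and Chebyshev's inequality, each of the following two statements fails with probability at most $\delta$:

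$$\gamma\ge\frac H7-\sqrt{\frac{8\sigma H}\delta}\ge\frac H{14}-\frac{28\sigma}\delta,\qquad\quad |\hat\gamma-\gamma|\le\frac\sigma\delta\le\frac\tau2 .$$

Assume both hold. Then $\lambda\gamma\le3\tau/2$, so

$$\lambda H\le14\lambda\gamma+392\sigma/\delta\le217\tau .$$

Let $e=\|r\|_1=\mathrm{ECE}(R_b)$. Cauchy–Schwarz and (1) give $e^2\le H(e+2\nu)$. Since $\lambda\le1$, we get $(\lambda e)^2\le217\tau(\lambda e+2\nu)$, and so

$$\lambda e\le217\tau+\sqrt{434\tau\nu}\le455\kappa .$$

If $\hat\gamma>\tau$, then $\gamma\ge\hat\gamma/2$, so $\lambda\gamma\ge\tau/2\ge1/b$. ∎

**Proof of Theorem 6.**

*Failure probability.* In Step 1, by (1) and Markov's inequality, each hypothesis of Lemma 3 fails with probability at most $0.01$. Each of the two batches aborts with probability below $0.01$. Every resolution is probed at most once, on fresh clients, and $4\sum_b\delta_b<0.04$. So with probability at least $0.9$, all conclusions of Lemmas 3 and 5 hold. Assume that they do.

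*Correctness.* An output of Step 1 has ECE at most $4\kappa$. If $b_0=b_1$, its harm is at most $1/(4B^2)\le\beta$. If $b_0<b_1$, then $b_0\ge1/\kappa$. In that case $t\ge\kappa$ makes the harm negative, while $t<\kappa$ gives $\mathrm{ECE}(R_{b_0})\le5\kappa$.

All probed resolutions are at least $2b_0\ge2/\kappa$, so every certified rounding rule has ECE at most $455\kappa$. This covers the output $R_{b_1}$, whose harm is at most $\beta$. For the mixture, Fact 2 and Lemma 5 give

$$\mathrm{ECE}\le\mathrm{ECE}(R_{b/2})+\lambda\Big(\mathrm{ECE}(R_b)+\frac1{2b}\Big)\le911\kappa\le\alpha,$$

$$\mathrm{Harm}\le\frac{1-\lambda}{b^2}+\lambda\Big(\frac1{2b^2}-\frac\gamma b\Big)\le\frac1{b^2}-\frac{\lambda\gamma}b\le0 .$$

*Number of clients.* We have $K\le b_0=O(K)$ and $b_1<2B$, so there are $O(\ell)$ probes. Probes occur only when $K=1/\alpha$. For each fixed $x>0$, the sum of $\delta_b^{-2}b^x$ over powers of two $b\le b_1$ is $O(B^x)$.

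Under LocalDP, $\nu(b,n)\le5b/(\epsilon\sqrt n)$. Step 1 uses $O(K^2/(\epsilon^2\alpha^2))$ clients, and (2) holds with

$$n=O\Big(\frac1{\epsilon^2\alpha^4}+\frac b{\delta_b^2\epsilon^2\alpha^2}\Big).$$

Summing over the probes gives the stated bound.

Under DistDP, Step 1 uses $O(K/\alpha^2+K/(\epsilon\alpha))$ clients. We have

$$\nu(b,n)\,\nu(1,n)\le\frac{\sqrt b}n+\frac{6b}{\epsilon n^{3/2}}+\frac{9b}{\epsilon^2n^2},$$

so (2) holds with

$$n=O\Big(\frac1{b\alpha^4}+\frac1{\epsilon\alpha^2}+\frac1{\delta_b^2}\Big[\frac{\sqrt b}{\alpha^2}+\frac{b^{2/3}}{\epsilon^{2/3}\alpha^{4/3}}+\frac{\sqrt b}{\epsilon\alpha}\Big]\Big).$$

Over the probes, the first term sums geometrically to $O(K/\alpha^2)$ and the second to $O(\ell K/(\epsilon\alpha))$. The last sums to a constant times the bracket at $b=B$.

The Federated cost is at most the DistDP cost at $\epsilon=1$, where $\ell K/\alpha\le\ell/\alpha^2=O(\sqrt B/\alpha^2)$. ∎

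**Proof of Lemma 7.** For a rule $f$, let $x_k=\mathsf E_{\mathcal D_\theta}[(Y-F)\,\mathbb I[F\in V_k]]$. The $V_k$ are disjoint, so $\sum_k|x_k|\le\mathrm{ECE}(f)$. Call $k$ *solved* if $q_k\ge1/2$ and $|x_k|<\rho a/(2m)$.

Flipping $\theta_k$ changes $x_k$ by exactly $2\rho aq_k/m$ in absolute value. So no rule solves $k$ for both $\theta$ and its $k$th neighbor. By the total variation hypothesis, the output solves $k$ with probability at most $0.55$.

If $f$ is faithful, at most $2\%$ of the indices have $q_k<1/2$. If $\mathrm{ECE}(f)\le\alpha\le\rho a/100$, at most $2\%$ have $|x_k|\ge\rho a/(2m)$. When both hold, at least $96\%$ are solved. By Markov's inequality, this has probability at most $0.55/0.96<0.6$. ∎

**Proof of Lemma 8.** Condition on the server's coins and the public coins. Grouping messages by sender, the probability of a transcript $T$ on examples $z_1,\dots,z_M$ has the form $\prod_i\phi_i(T,z_i)$. For every possible $T$, privacy gives $\phi_i(T,z)\le e^\epsilon\phi_i(T,z')$. Since the examples are independent,

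$$\frac{P_{\theta+\omega}(T)}{P_\theta(T)}=\prod_i\Big(1+\sum_{k\in I}\omega_kw_{ik}\Big),\qquad w_{ik}=\frac am\cdot\frac{\phi_i(T,(s_k,1))-\phi_i(T,(s_k,0))}{\mathsf E_{z\sim Q_\theta}\phi_i(T,z)} .$$

Here $|w_{ik}|\le(e^\epsilon-1)a/m\le2\epsilon a/m$, so each inner sum has magnitude at most $1/4$. Use $-\log(1+y)\le-y+y^2$ and average over $\omega$, which is independent of $T\sim P_\theta$. The linear terms vanish, leaving at most $\mathsf E\sum_{i}\sum_{k\in I}w_{ik}^2\le4M\epsilon^2a^2|I|/m^2$. ∎

**Proof of Theorem 9.** Take $\rho=1$ and $m=\lfloor1/(40(2a+\sqrt\beta))\rfloor=\Theta(K)$. Under $Q_\theta$,

$$\mathrm{Harm}(f)=\Delta(f)^2-2\,\mathsf E[(F-S)(Y-S)]\ge\Delta(f)^2-2a\Delta(f).$$

So harm at most $\beta$ implies $\Delta(f)\le2a+\sqrt\beta$, and $f$ is faithful by (3). By Lemma 7, some pair of neighbors must have output laws at distance above $0.1$. We bound this distance in each model.

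- *Any model.* One example contributes KL divergence $O(a^2/m)$. By Pinsker's inequality, the distance is $O(a\sqrt{M/m})$.
- *DistDP.* As in Acharya et al. (2021), couple the inputs to differ in $2aM/m$ examples on average. Each replacement moves the output law by at most $1-e^{-\epsilon}\le\epsilon$. So the distance is at most $2\epsilon aM/m$.
- *LocalDP.* Apply Lemma 8 with $|I|=1$ at the midpoint of the two neighbors. By Pinsker's inequality and the triangle inequality, the distance is $O(\epsilon a\sqrt M/m)$.

Solving for $M$ gives the three claims. ∎

**Proof of Theorem 10.** Take $m=\lfloor B/70\rfloor$. If $C$ is calibrated, then so is $\mathcal D_0$, and under $\mathcal D_0$ we have $\mathrm{Harm}(f)=\mathsf E(F-S)^2\ge\rho\Delta(f)^2$. For $\rho\ge1/3$, harm at most $\beta$ then implies (3). We call $\theta=0$ the *null*, and uniform $\theta\in\{\pm1\}^m$ the *alternative*. Let $c>0$ be a small constant.

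*LocalDP.* Take $\rho=1$ and suppose $M\le cm/(\epsilon^2a^2)$. By Lemma 8 with $I=[m]$, the null and alternative output laws are within distance $0.05$. So under the alternative, the output is faithful with probability at least $0.85$. With probability at least $0.75$, it also has ECE at most $\alpha$. But neighbors are within distance $O(\epsilon a\sqrt M/m)\le0.1$, contradicting Lemma 7.

*Any model: the hard family.* Suppose $M\le c\max(\sqrt m/a^2,\ m^{2/3}/a^{4/3})$. Then

$$Ma^2/m\le c,\qquad \min(1,M/m)\,M^2a^4/m\le c^2 .\tag{4}$$

By Theorem 9 we may assume $M\ge400$. Set $\pi=M/m$ if $M\le m$, and $\pi=0$ otherwise. Draw independent bits $h_k\sim\mathrm{Bernoulli}(\pi)$. Let $C_k$ be the law with $S=s_k$ and $Y\sim\mathrm{Bernoulli}(s_k)$, and form the measure

$$\Lambda=Q_\theta+\frac1M\sum_kh_kC_k .$$

Its total mass $Z$ is at least $1$, and $\Pr[Z>3]\le1/M$ by Chebyshev's inequality. The clients draw from $\Lambda/Z$. This has the form $\mathcal D_\theta$, with $\rho=1/Z$ and a calibrated $C$.

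*The null and the alternative are close.* Consider a Poisson sample with intensity $2M\Lambda$. It has at least $M$ points except with probability $2/M$, and then $M$ of its points chosen at random are independent draws from $\Lambda/Z$. After averaging over $h$ and $\theta$, the parts of the sample at different scores remain independent, under both hypotheses.

Fix $k$, and put $\mu=2M/m$ and $y=a^2/(s_k(1-s_k))\le6a^2$. By (4), $\mu y\le1$. Let $G_0$ and $G_1$ be the null and alternative laws of the multiset of labels at $s_k$ when $h_k=0$. Under a fixed $\theta_k$, one label has likelihood ratio $1+a\theta_k(Y-s_k)/(s_k(1-s_k))$. Hence, with $J\sim\mathrm{Poisson}(\mu)$,

$$\chi^2(G_1\|G_0)=\mathsf E\frac{(1+y)^J+(1-y)^J}2-1=\cosh(\mu y)-1\le(\mu y)^2 .$$

If $M>m$, summing over $k$ bounds the total KL divergence by $O(M^2a^4/m)$.

If $M\le m$, then $\pi=\mu/2$. The two laws at $s_k$ are $(1-\pi)G_j+\pi G_j'$ for $j=0,1$, where $G_j'$ adds an independent $\mathrm{Poisson}(2)$ number of calibrated labels to $G_j$. On outcomes with $J\le1$ labels, $G_1=G_0$. On outcomes with $J\ge2$,

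$$G_0/G_0'=e^2\big(\mu/(\mu+2)\big)^J\le2\mu^2 .$$

Data processing gives $\chi^2(G_1'\|G_0')\le\chi^2(G_1\|G_0)$. Bounding the null law below by $\pi G_0'$, the $\chi^2$ divergence at $s_k$ is at most

$$\frac2\pi\sum\frac{(G_1-G_0)^2}{G_0'}+2\pi\,\chi^2(G_1'\|G_0')\le\Big(\frac{4\mu^2}\pi+2\pi\Big)(\mu y)^2=9\mu^3y^2 .$$

So the total KL divergence is $O(M^3a^4/m^2)$.

In both cases, (4) and Pinsker's inequality put the null and alternative output laws within distance $0.05+4/M\le0.06$.

*Conclusion.* Under the null, the output is faithful with probability at least $0.89$. Under the alternative, it is therefore faithful with probability at least $0.83$. With probability at least $0.72$, it also has ECE at most $\alpha$, and $Z\le3$.

Now fix any $h$ with $Z\le3$. By convexity of KL divergence and (4), neighbors have output laws within distance $O(a\sqrt{M/m})\le0.1$. Lemma 7 bounds the conditional probability of the same event by $0.6$, a contradiction. ∎
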